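\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,comma,numbers,sort&compress]{natbib}
\usepackage{hyperref}
\usepackage{mathpazo}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}.}
\newcommand{\rem}[1]{\medskip\noindent\textit{Remark #1}.}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\centerline{\Large\bf Non-parametric choice of metric by symmetrisation}
\centerline{\Large\bf for covariance matrices and compositional data}
\vskip 0.3truein
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Covariance matrices and compositional vectors lie in manifolds on which several metrics compete. A common way of letting the data decide between them is to fit a parametric distribution to a power transformation of the observations. Pantazis et al.\ \cite{ptw} noted that it is unclear how the choice could be made non-parametrically. We show that, for covariance matrices, neither the distribution nor the transformation needs to be parametric. Let $X$ be a random covariance matrix of order $p\ge2$ whose density is positive precisely on a connected open set. Suppose that some increasing function $f$, applied to the eigenvalues, makes $f(X)$ square integrable and symmetrically distributed about a mean which is not a multiple of the identity. Then $f$ is unique up to location and scale, so that the metric it defines is unique up to a constant factor. The corresponding statement is false for scalars and for diagonal matrices. An iteration which uses only the eigenvectors and the eigenvalue ranks of one unlabelled sample estimates $f$ consistently. If $f(X)$ has a log-concave density satisfying a smoothness condition, then for fixed $p$ the whole function $f$ is estimated at the parametric rate $n^{-1/2}$, up to a logarithmic factor, with no smoothness assumption on $f$. For compositions with at least three parts and no zeros we treat the family of $\alpha$-transformations. Under conditions on the densities of the log-ratios, halfspace symmetry identifies $\alpha$ and an explicit estimator is $\sqrt n$-consistent.
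\end{abstract}

\section{Introduction}

A non-singular covariance matrix of order $p$ is a point of the cone
\[
\mathcal P(p)=\{X\in\R^{p\times p}:\ X=X^\top,\ v^\top Xv>0\text{ for all }v\ne0\},
\]
and a compositional vector without zeros is a point of the open simplex
\[
\mathcal S(D)=\Big\{{\bf x}\in\R^D:\ x_j>0,\ j=1,\ldots,D;\ \sum_{j=1}^Dx_j=1\Big\}.
\]
Samples of the first kind occur, for instance, in diffusion tensor imaging \cite{dkz}, and samples of the second kind in geology, biology and economics \cite{ait}.\medskip

On each of these spaces two metrics are in wide use. One is the Euclidean metric. The other is the Euclidean metric after taking logarithms, due to Arsigny et al.\ \cite{afpa} for matrices and to Aitchison \cite{ait} for compositions. They can lead to quite different means and principal components, and their relative merits have long been disputed; see Scealy and Welsh \cite{sw} for the compositional case. In both settings the two metrics are joined by a family of power transformations \cite{dkz,tpw}.\medskip

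Pantazis et al.\ \cite{ptw} argue that the metric ought to be selected by the data. They observe that this can be done by maximum likelihood once a parametric distribution has been assigned to the transformed observations, and they leave open how to do it non-parametrically. They also point out that the question of which metric to use arises for covariance matrices just as it does for compositions. A drawback of the parametric route is that the selected metric depends on the family of distributions which one happened to fit.\medskip

In this paper we ask only that the transformed data be symmetric, in a weak sense, about their centre. At first sight this is far too little. A continuous real random variable can be transformed monotonically into any symmetric distribution whatever, so in one dimension symmetry is informative only within a small family of transformations. Our main finding is that matrices behave differently, because they do not commute. Provided that the data have a density which is positive precisely on a connected open set, and that the transformed data have finite variance and an anisotropic mean, {\em symmetry singles out one transformation, up to location and scale, among all increasing functions of the eigenvalues} (Theorem 1).\medskip

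The proof suggests an estimator: reflect the transformed sample through its mean, pool the eigenvalues of the reflected matrices, hand them back in rank order, average with the previous values, and repeat. Suitably stopped, this procedure is consistent under the assumptions just stated (Theorem 2). For smooth log-concave distributions, a truncated version recovers the whole transformation at rate $n^{-1/2}$ up to a logarithmic factor (Theorem 3). Compositions are commutative objects and need a different argument. For them we give a distribution-free determination of the power $\alpha$, under mild conditions on the densities of the log-ratios (Theorem 4).\medskip

The paper is arranged as follows. Section 2 discusses earlier work, and Section 3 reviews spectral transformations and defines the notion of symmetry that we use. The results for covariance matrices are stated in Section 4 and those for compositions in Section 5. All the theorems are proved in Section 6, and Section 7 concludes.

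\section{Data-dependent choice of metric}

The closest earlier work on covariance matrices is that of Dryden et al.\ \cite{dpp}, who select a power-Euclidean metric by assuming that $X^\alpha$ is Gaussian and maximising the likelihood in $\alpha$. For compositions, Tsagris et al.\ \cite{tpw} proceed similarly with a Gaussian model, and Pantazis et al.\ \cite{ptw} with a Dirichlet model. Lebanon \cite{leb} selects from a parametric family of metrics on the simplex by a criterion based on the volume element, while Greenacre \cite{gre} tunes the power either for agreement with the log-ratio geometry or for predictive accuracy.\medskip

Metrics defined by an arbitrary function of the eigenvalues have been studied geometrically by Hiai and Petz \cite{hp} and by Thanwerdas and Pennec \cite{tp}. Recently Das et al.\ \cite{das} represented this function by a spline and trained it on labelled classification tasks. We know of no earlier result which shows that the function can be identified, or estimated, from a single unlabelled sample of unknown distribution.\medskip

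The idea of transforming to symmetry, in place of normality, is classical for a scalar power parameter; see Hinkley \cite{hin} and Taylor \cite{tay}. When the transformation is non-parametric, some further structure is usually supplied. Liu et al.\ \cite{llw} assume that the transformed vector is Gaussian. Breiman and Friedman \cite{bf} and Horowitz \cite{hor} use covariates, and the latter obtains the rate $n^{-1/2}$ with both transformation and error distribution unknown. In our setting the eigenvectors play a role similar to that of covariates.\medskip

Several ideas in the proofs are borrowed. The first step of Theorem 1 is modelled on the uniqueness of monotone transport maps \cite{bre}. The rotation used in Lemma 1 is a single step along Brockett's double bracket flow \cite{bro}. The averaging in our iteration is the Krasnosel'skii--Mann scheme, and the statistic of Section 5 is a form of Bowley's skewness coefficient.

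\section{Review of spectral transformations}

Throughout, $p\ge2$ is fixed. For $p\times p$ matrices put $\langle A,B\rangle=p^{-1}\tr(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$. We write $|A|$ for the operator norm, $[A,B]=AB-BA$ for the commutator and $A^\circ=A-p^{-1}(\tr A)I$ for the traceless part. We call $A$ \textit{isotropic} if $A^\circ=0$, and \textit{anisotropic} otherwise.\medskip

A symmetric matrix may be written $X=U\Lambda U^\top$, where $U\in O(p)$ and $\Lambda$ is diagonal with entries $\lambda_1\le\cdots\le\lambda_p$. In these coordinates Lebesgue measure is a constant multiple of
\begin{equation}\label{weyl}
\prod_{i<j}(\lambda_j-\lambda_i)\,d\Lambda\,dU,
\end{equation}
where $dU$ is the Haar probability measure. For a real function $f$ define $f(X)=Uf(\Lambda)U^\top$, with $f$ applied to each diagonal entry, and
\[
\Delta_f(X,Y)=\|f(X)-f(Y)\|.
\]
This is a metric on $\mathcal P(p)$ whenever $f$ is strictly increasing. The choices $f(t)=t$, $\log t$ and $t^\alpha/\alpha$ give the Euclidean, log-Euclidean and power-Euclidean metrics. Replacing $f$ by $a+bf$, with $b>0$, only multiplies $\Delta_f$ by $b$.\medskip

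Let $Z$ be a random symmetric matrix. Its \textit{spectral law} $\rho_Z$ is the distribution of an eigenvalue of $Z$ chosen uniformly at random, and $q_Z$ denotes the quantile function of $\rho_Z$. If $\E\|Z\|^2<\infty$, the \textit{reflection} of $Z$ is
\[
Z^*=2\E Z-Z.
\]
Reflection is linear and preserves $\E Z$ and $\E\|Z\|^2$. We say that $Z$ is \textit{unskewed} if
\begin{equation}\label{unskewed}
\rho_{Z^*}=\rho_Z.
\end{equation}
A centrally symmetric matrix, that is, one for which $Z^*$ and $Z$ have the same distribution, is unskewed. Condition (\ref{unskewed}) is much weaker, since it only equates two distributions on the real line.\medskip

Now let $X$ be a random element of $\mathcal P(p)$, write $\rho=\rho_X$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$, so that $\|f\|_\rho^2=\E\|f(X)\|^2$. A \textit{symmetriser} of $X$ is a non-decreasing function $f\in L^2(\rho)$, defined on an interval of full $\rho$-measure and not $\rho$-almost everywhere constant, such that $f(X)$ is unskewed.

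\section{The covariance matrix case}

\subsection{Uniqueness of the symmetriser}

Our first result says that the distribution of the data determines the metric.

\head{Theorem 1} \textit{Suppose that $X$ has a Lebesgue density which is positive on a connected open subset of $\mathcal P(p)$ and zero elsewhere. Suppose also that $X$ has a symmetriser $f$ for which $\E f(X)$ is anisotropic. Then every symmetriser of $X$ is $\rho$-almost everywhere equal to $a+bf$, for some $a\in\R$ and $b>0$.}

\rem{1} The anisotropy condition cannot be removed. If $f$ is strictly increasing and $f(X)$ is centrally symmetric about $aI$, then $h\circ(f-a)$ is a symmetriser for every bounded, odd, strictly increasing $h$. Thus, within the centrally symmetric model, anisotropy of the centre is both necessary and sufficient for uniqueness. When $p=1$ every centre is isotropic, which accounts for the failure of uniqueness for scalars.

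\rem{2} Non-commutativity is also essential. Let $Z$ be diagonal and centrally symmetric about a diagonal matrix whose entries are distinct integer multiples of $\pi$. For such a multiple $a$, the increasing function $h(t)=t+\frac12\sin t$ satisfies $h(2a-t)=2a-h(t)$. Hence $h(Z)$ is centrally symmetric as well.

\subsection{Estimation and rate of convergence}

Let $X_1,\ldots,X_n$ be a sample whose $N=np$ pooled eigenvalues $\ell_1<\cdots<\ell_N$ are distinct, as they are almost surely in Theorems 2 and 3. For a function $h$ on the pooled eigenvalues put
\[
\bar h=\frac1n\sum_{i=1}^nh(X_i),\qquad
\|h\|_n^2=\frac1N\sum_{r=1}^Nh(\ell_r)^2=\frac1n\sum_{i=1}^n\|h(X_i)\|^2,
\]
and let $\langle\cdot,\cdot\rangle_n$ be the associated inner product. Define $T_nh(\ell_r)$ to be the $r$th smallest of the $N$ eigenvalues of the reflected matrices
\[
2\bar h-h(X_1),\ \ldots,\ 2\bar h-h(X_n).
\]
A non-constant, non-decreasing $h$ is a symmetriser of the empirical distribution exactly when $T_nh=h$. We start from the centred ranks $h_0(\ell_r)=(2r-N-1)/N$ and iterate
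\begin{equation}\label{iter}
h_{k+1}=\Big[\tfrac12\,(h_k+T_nh_k)\Big]_M,\qquad k=0,1,\ldots,
\end{equation}
where $[\,\cdot\,]_M$ denotes truncation to $[-M,M]$ and $M=\infty$ is allowed. Each $h_k$ is non-decreasing. We extend it to the real line as a right-continuous step function with jumps only at $\ell_2,\ldots,\ell_N$. One step of (\ref{iter}) requires $n$ eigenvalue computations and one sort.

\head{Proposition 1} \textit{Take $M=\infty$. For every sample with distinct pooled eigenvalues, $h_k$ converges as $k\to\infty$ to a symmetriser of the empirical distribution.}\bigskip

From now on $X_1,\ldots,X_n$ are independent copies of $X$. Consistency needs no assumption beyond those which give uniqueness.

\head{Theorem 2} \textit{Under the assumptions of Theorem 1, take $M=\infty$ and let $k_n\to\infty$ with $k_n=o(n^{1/8})$. Then there are constants $a$ and $b>0$ such that $h_{k_n}(t)\to a+bf(t)$ in probability, for $\rho$-almost every $t$.}\bigskip

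To obtain a rate we impose a condition on the distribution of $Z=f(X)$.

\medskip\noindent\textbf{Condition (L)}. $Z$ has density $e^{-V}$ on an open convex set $\Omega$ of symmetric matrices, and density zero elsewhere. The function $V$ is convex and continuously differentiable, tends to infinity at any boundary point of $\Omega$, and satisfies $\|\nabla V\|\le C_0(1+|V|)^{C_0}$ for some constant $C_0$.

\head{Theorem 3} \textit{Suppose that $X$ has a strictly increasing symmetriser $f$, and that $Z=f(X)$ has an anisotropic mean and satisfies Condition (L). Normalise $f$ so that $\int f\,d\rho=0$ and $\|f\|_\rho=1$. Take $M=(\log n)^2$ and $k=\lceil n^{1/4}\rceil$, and let $\hat f$ be $h_k$ standardised to have mean $0$ and variance $1$ over the pooled eigenvalues. Then}
\begin{equation}\label{rate}
\|\hat f-f\|_\rho=O_P\big\{n^{-1/2}(\log n)^\kappa\big\},
\end{equation}
\textit{where $\kappa$ depends only on $p$ and the distribution of $Z$.}

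\rem{3} Condition (L) holds for every non-singular Gaussian distribution, and so covers the log-normal model. It also allows bounded support, which central symmetry forces when $f$ is a power. An example is $V(z)=\tr z^{-1}+\tr(2A-z)^{-1}+\text{constant}$, on the set where $z$ and $2A-z$ are positive definite.

\rem{4} The iteration uses only eigenvectors and pooled ranks, and these are the same for the $X_i$ as for the $f(X_i)$. Consequently the distribution of the error in (\ref{rate}) depends on the distribution of $Z$ alone, and is the same for all $f$, however rough. Moreover, if $X$ and $X'$ are independent new observations then, given the sample, the root mean square of $\Delta_{\hat f}(X,X')-\Delta_f(X,X')$ is at most $2\|\hat f-f\|_\rho$. So the metric is estimated at the same rate.

\rem{5} The power of $n$ in (\ref{rate}) cannot be improved uniformly in $f$. Let $w\ne0$ be smooth with compact support, let $f_\theta(t)=\log t+\theta w(\log t)$ for small $\theta$, and let $f_\theta(X)$ have a fixed Gaussian density $\phi$. Then $\log X$ has density $\phi\{y+\theta w(y)\}\det\{\mathrm{id}+\theta\,Dw(y)\}$, where the matrix function $w(y)$ and its derivative $Dw(y)$ are bounded. The $\chi^2$ divergence from $\theta=0$ is therefore $O(\theta^2)$, and $\theta=n^{-1/2}$ cannot be distinguished consistently from $\theta=0$. Since $w$ is not affine, the two normalised transformations differ by an amount of order $n^{-1/2}$.

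\section{The compositional case}

For ${\bf x}\in\mathcal S(D)$ put $y_j=\log x_j$. The $\alpha$-transformation \cite{tpw,ptw} is
\[
{\bf u}_\alpha({\bf x})=(x_1^\alpha,\ldots,x_D^\alpha)^\top\Big/\sum_{k=1}^Dx_k^\alpha,\qquad\alpha\ne0,
\]
and ${\bf u}_0({\bf x})$ is taken to be the centred log-ratio vector, with components $y_j-D^{-1}\sum_ky_k$. In view of Remark 2 we stay within this family, but we again leave the distribution unspecified. Following Zuo and Serfling \cite{zs}, a random vector is \textit{halfspace symmetric} if there is a point such that every closed halfspace containing it has probability at least $1/2$. This is weaker than central symmetry and requires no moments.\medskip

Let ${\bf z}\in\R^3$ have ordered components $z_{(1)}\le z_{(2)}\le z_{(3)}$, and define
\begin{equation}\label{psi}
\psi_\alpha({\bf z})=\frac{I_+-I_-}{I_++I_-},\qquad
I_+=\int_0^{z_{(3)}-z_{(2)}}e^{\alpha t}dt,\qquad
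I_-=\int_{z_{(1)}-z_{(2)}}^0e^{\alpha t}dt,
\end{equation}
with $\psi_\alpha=0$ when all three components are equal. For a random composition, let $m_{jk}$ be the median of $y_j-y_k$. For each set $\tau$ of three parts, let ${\bf z}^\tau$ have components $y_j-\frac13\sum_{k\in\tau}m_{jk}$, $j\in\tau$, and put
\[
\Psi(\alpha)=\sum_\tau\E\,\psi_\alpha({\bf z}^\tau).
\]
Given $n$ independent observations, define $\hat\Psi$ in the same way from sample medians and sample averages.

\head{Theorem 4} \textit{Let ${\bf x}$ be a random element of $\mathcal S(D)$, $D\ge3$. Suppose that, for distinct $j,k,l$, the pair $(y_j-y_l,y_k-y_l)$ has a bounded density, and that the density of $y_j-y_k$ is bounded away from zero near its median. Then:}
\begin{itemize}
\item[(i)] \textit{$\Psi$ is strictly increasing and has exactly one zero, $\alpha_*$.}
\item[(ii)] \textit{If ${\bf u}_\alpha({\bf x})$ is halfspace symmetric, then $\alpha=\alpha_*$, and every subcomposition with at least three parts yields this same value.}
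\item[(iii)] \textit{Whether or not such an $\alpha$ exists, $\hat\Psi$ has a zero $\hat\alpha$ with probability tending to one, and $\hat\alpha-\alpha_*=O_P(n^{-1/2})$.}
\end{itemize}

\rem{6} Since $\hat\Psi$ is monotone, $\hat\alpha$ can be found by bisection. The value $\alpha=0$, near which the Dirichlet fit of \cite{ptw} needs special care, plays no special role here. Also, $\alpha_*$ is unchanged if the parts are relabelled or multiplied by arbitrary positive constants before closure, so the choice does not depend on the units in which the parts were measured.

\section{Proofs}

We give the main arguments first. They rely on Lemmas 1--4, which are stated and proved at the end of the section. We write $W_2$ for the quadratic Wasserstein distance between distributions on $\R$. It is the smallest root mean square distance over all couplings, and it equals the $L^2(0,1)$ distance between the quantile functions.

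\head{Proof of Theorem 1} Let $g$ be a second symmetriser. Since $f$ and $g$ are non-decreasing, $q_{f(X)}=f\circ q_X$ and $q_{g(X)}=g\circ q_X$ almost everywhere. Using (\ref{unskewed}),
\[
W_2^2(\rho_{f(X)^*},\rho_{g(X)^*})=W_2^2(\rho_{f(X)},\rho_{g(X)})=\|f-g\|_\rho^2=\E\|f(X)^*-g(X)^*\|^2.
\]
By Lemma 1, $f(X)^*$ and $g(X)^*$ commute almost surely. Put
\[
A=\E f(X),\qquad b=\langle \E g(X),A^\circ\rangle/\|A^\circ\|^2,\qquad\eta=g-bf,\qquad B=\E\eta(X).
\]
Then $\langle A^\circ,B^\circ\rangle=0$ and, writing $X=U\Lambda U^\top$, we have almost surely
\begin{equation}\label{comm}
[\,2A-Uf(\Lambda)U^\top,\ 2B-U\eta(\Lambda)U^\top]=0.
\end{equation}
As $X$ has a density, (\ref{weyl}) shows that for almost every realised $\Lambda$ equation (\ref{comm}) holds on a set of $U$ of positive Haar measure. Its left side is a polynomial in $U$, so it vanishes on a whole component of $O(p)$. It is unaffected by changing the sign of a column of $U$, so it vanishes on all of $O(p)$. Lemma 2 now gives $\eta(\Lambda)^\circ=0$. In other words,
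\begin{equation}\label{equal}
\eta(\lambda_1)=\cdots=\eta(\lambda_p)\qquad\text{almost surely.}
\end{equation}

Let $\mathcal O$ be the open set on which the density is positive, and let $X_0=U_0\Lambda_0U_0^\top\in\mathcal O$. Choose open intervals $J_1,\ldots,J_p$ around the eigenvalues of $X_0$ so that $U\,\mathrm{diag}(t)\,U^\top\in\mathcal O$ whenever $t\in\prod_j J_j$ and $U$ is near $U_0$. By (\ref{weyl}) and (\ref{equal}), $\eta(t_1)=\cdots=\eta(t_p)$ for Lebesgue-almost every $t\in\prod_j J_j$. Since $p\ge2$, Fubini's theorem shows that $\eta$ is almost everywhere equal to a single constant on $\bigcup_jJ_j$. This constant is a locally constant function of $X_0$, and $\mathcal O$ is connected, so it takes one value $a$. As $\rho$ is absolutely continuous, $g=a+bf$ holds $\rho$-almost everywhere. Finally, $b>0$ because $f$ and $g$ are non-decreasing and non-constant. \done

\head{Proof of Proposition 1} We use Opial's theorem \cite{opi}: if $T$ is a non-expansive map of a closed convex subset of a Hilbert space into itself, and $T$ has a fixed point, then the iterates of $(\mathrm{id}+T)/2$ converge weakly to a fixed point of $T$.

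The map $T_n$ sends the cone of non-decreasing vectors into itself and preserves both the mean and the norm $\|\cdot\|_n$. By Lemma 1, applied to the empirical distribution, it is non-expansive. The centred non-decreasing vectors with range $h(\ell_N)-h(\ell_1)=1$ form a compact convex set. On this set $T_nh$ is centred and non-zero, so dividing $T_nh$ by its range gives a continuous map of the set into itself. By Brouwer's theorem there is an $h_*$ in the set with $T_nh_*=ch_*$ and $c>0$. Preservation of the norm gives $c=1$.

By Opial's theorem, $h_k$ converges to a fixed point. Since $T_n$ preserves norms and does not increase the distance to $h_*$, we have $\langle T_nh,h_*\rangle_n\ge\langle h,h_*\rangle_n$. Hence $\langle h_k,h_*\rangle_n\ge\langle h_0,h_*\rangle_n$ for all $k$. The right side is positive, being the covariance of two non-constant, non-decreasing vectors. So the limit is not constant. \done

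\head{Proof of Theorem 2} Let $F$ be the distribution function of $\rho$, which is continuous. On the closed convex cone of non-decreasing functions in $L^2(\rho)$ define
\[
Tg=q_{g(X)^*}\circ F.
\]
Then $(Tg)(X)$ has the same spectral law as $g(X)^*$. As before, $T$ preserves means and norms and is non-expansive. Its fixed points are the constants and the symmetrisers. Put $g_0=2F-1$ and $g_{k+1}=(g_k+Tg_k)/2$. By Opial's theorem $g_k$ converges weakly to a fixed point $g_\infty$. The last argument in the proof of Proposition 1, with $f-\int f\,d\rho$ in place of $h_*$, shows that $g_\infty$ is not constant. By Theorem 1, $g_\infty=a+bf$ with $b>0$.

Next we compare $h_k$ with $g_k$. We have $\|g_k\|_\rho\le1$, so $|\E g_k(X)|\le\sqrt p$, and induction gives $\sup|g_k|\le1+k\sqrt p$. For two distributions on $[-H,H]$, with distribution functions $F_1$ and $F_2$, we have $W_2^2\le2H\int|F_1-F_2|$. Hence, for $n$ independent copies of a matrix with operator norm at most $H$, the expected $W_2$ distance between the pooled empirical spectrum and the spectral law is at most $2Hn^{-1/4}$. By Lemma 1, reflecting through $\bar g_k$ in place of $\E g_k(X)$ alters this distance by at most $2\|\bar g_k-\E g_k(X)\|$, whose expectation is at most $2n^{-1/2}$.

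Now $T_ng_k$ and the restriction of $Tg_k$ to the pooled eigenvalues are both non-decreasing vectors. By the preceding bounds, the empirical distribution of each is within expected distance $C(k+1)n^{-1/4}$ of $\rho_{g_k(X)^*}$, where $C$ depends only on $p$. Therefore $\E\|T_ng_k-Tg_k\|_n\le2C(k+1)n^{-1/4}$. In the same way $\E\|h_0-g_0\|_n=O(n^{-1/4})$. Since $T_n$ is non-expansive,
\[
\|h_{k+1}-g_{k+1}\|_n\le\|h_k-g_k\|_n+\tfrac12\|T_ng_k-Tg_k\|_n,
\]
and so $\E\|h_{k_n}-g_{k_n}\|_n=O(k_n^2n^{-1/4})\to0$.

Let $J$ be an interval with $\rho(J)>0$. The last bound, Chebyshev's inequality and the weak convergence of $g_k$ show that the average of $h_{k_n}$ over the pooled eigenvalues in $J$ converges in probability to the $\rho$-average of $g_\infty$ over $J$. For $\rho$-almost every $t$, the function $f$ is continuous at $t$ and both $(t-\delta,t)$ and $(t,t+\delta)$ have positive measure for every $\delta>0$. By monotonicity $h_{k_n}(t)$ lies between its averages over these two intervals. Letting $\delta\to0$ completes the proof. \done

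\head{Proof of Theorem 3} Condition (L) is unaffected by the normalisation of $f$. By Remark 4 we may replace $X_i$ by $Z_i=f(X_i)$. Thus $f(t)=t$, and $\rho=\rho_Z$ has mean $0$ and variance $1$. Put $A=\E Z$. Here and in Lemmas 3 and 4, $c$ and $C$ denote positive constants which depend only on $p$ and the distribution of $Z$ and may change from line to line. All inequalities are for sufficiently large $L$ or $n$, so constant factors can be absorbed into powers $L^C$.

\medskip\noindent\textit{Step 1: consequences of Condition (L)}. Let $\Omega_L=\{z\in\Omega:V(z)\le L\}$. Every log-concave density satisfies $V(z)\ge c\|z\|-C$. Writing $e^{-V}\le e^{-L/2}e^{-V/2}$ outside $\Omega_L$, we get
\begin{equation}\label{tail}
\sup_{z\in\Omega_L}|z|\le CL,\qquad \E\big\{(1+|Z|)^2\,1(Z\notin\Omega_L)\big\}\le Ce^{-L/2}.
\end{equation}
The gradient of $V$ is at most $L^C$ on $\Omega_{L+1}$, and $V\to\infty$ at the boundary. So there is an $s=L^{-C}$ such that
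\begin{equation}\label{local}
z\in\Omega_L,\ \|z'-z\|\le s\quad\Longrightarrow\quad z'\in\Omega,\ |V(z')-V(z)|\le1.
\end{equation}

A log-concave distribution $P$ satisfies Cheeger's inequality: the boundary measure of any Borel set $S$ is at least $c\min\{P(S),1-P(S)\}$; see \cite{bob}. Ordered eigenvalues are Lipschitz functions of the matrix. Hence the distribution function $G$ of $\lambda_j(Z)$, or of $\lambda_j(Z^*)$, has lower right derivative at least $c\min(G,1-G)$, and each of these eigenvalues is distributed as a Lipschitz function of a Laplace variable. The Laplace distribution satisfies a Poincar\'e inequality, and its empirical distribution satisfies $\E W_2^2\le Cn^{-1}\log n$; see \cite[Section 6]{bl}. Both properties pass to Lipschitz images. The first gives, for smooth $\xi$,
\begin{equation}\label{poinc}
\operatorname{Var}\xi\{\lambda_p(Z)\}\le C\,\E\,\xi'\{\lambda_p(Z)\}^2.
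\end{equation}
The second, together with the convexity of $W_2^2$ and (\ref{unskewed}), shows that the pooled empirical spectra of the $Z_i$ and of the $2A-Z_i$ are both within $O_P\{(n^{-1}\log n)^{1/2}\}$ of $\rho$ in $W_2$. Replacing $A$ by the sample mean $\bar Z$ costs only $O_P(n^{-1/2})$.

Now set $L=8\log n$. Let $\sigma_n$ be the standard deviation of the pooled eigenvalues and let $\zeta$ be the vector of standardised pooled eigenvalues. Put $2\gamma=\int_0^1(2u-1)q_Z(u)\,du$, so that $0<\gamma<1$. By the above, with probability tending to one, all the $Z_i$ lie in $\Omega_L$, the mean of the pooled eigenvalues and $\sigma_n-1$ are at most $Ln^{-1/2}$ in absolute value,
\begin{equation}\label{event}
\|T_n\zeta-\zeta\|_n\le Ln^{-1/2},\qquad\langle h_0,\zeta\rangle_n\ge\gamma,\qquad\max|\zeta|\le CL,
\end{equation}
and the conclusion of Lemma 4 holds. We work on this event. We shall use the following facts: $T_n(a+bh)=a+bT_nh$ for $b\ge0$; truncation does not increase the distance to a vector with entries in $[-M,M]$; and $\|h_k\|_n\le\|h_0\|_n\le1$.

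\medskip\noindent\textit{Step 2: the iterates do not degenerate}. Put $t=1/\gamma$. By (\ref{event}), $\|h_0-t\zeta\|_n^2\le t^2-1$ and $\max|t\zeta|\le M$. Since $T_n$ is non-expansive,
\[
\|h_{k+1}-t\zeta\|_n\le\|h_k-t\zeta\|_n+tLn^{-1/2}.
\]
Therefore $b_k=\langle h_k,\zeta\rangle_n$ satisfies, for all $k\le\lceil n^{1/4}\rceil$,
\begin{equation}\label{bk}
b_k\ge t-\|h_k-t\zeta\|_n\ge t-\sqrt{t^2-1}-ktLn^{-1/2}\ge\gamma/4.
\end{equation}

\medskip\noindent\textit{Step 3: contraction}. Let $r_k=a_k+b_k\zeta$ be the projection of $h_k$, in the norm $\|\cdot\|_n$, onto the affine functions, and let $d_k=\|h_k-r_k\|_n$. As $|a_k|,|b_k|\le1$, we have $\max|r_k|\le CL\le M$. Define
\begin{equation}\label{Cn}
\cC_nh(z)=[\,2\bar Z-z,\ 2\bar h-h(z)\,],\qquad\|\cC_nh\|_n^2=\frac1n\sum_{i=1}^n\|\cC_nh(Z_i)\|^2.
\end{equation}
The sample reflections of $r_k(Z_i)$ and $h_k(Z_i)$ have operator norms at most $3M$, and their commutator is $(b_k/\sigma_n)\,\cC_nh_k(Z_i)$. So Lemma 1, applied to the empirical distribution, and (\ref{bk}) give
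\[
\|T_nh_k-T_nr_k\|_n^2\le d_k^2-L^{-C}\|\cC_nh_k\|_n^2.
\]
By Lemma 4, $d_k^2\le L^C(\|\cC_nh_k\|_n^2+n^{-1})$. The right side of the last display is thus at most $(1-L^{-C})d_k^2+n^{-1}$. Also $\|T_nr_k-r_k\|_n\le Ln^{-1/2}$ by (\ref{event}). It follows that
\begin{align*}
d_{k+1}\le\|h_{k+1}-r_k\|_n&\le\tfrac12d_k+\tfrac12\|T_nh_k-T_nr_k\|_n+\tfrac12\|T_nr_k-r_k\|_n\\
&\le(1-L^{-C})d_k+Ln^{-1/2}.
\end{align*}
Since $d_0\le1$, iteration gives $d_k\le L^Cn^{-1/2}$ for $k=\lceil n^{1/4}\rceil$.

\medskip\noindent\textit{Step 4: conclusion}. The linear operator $\cC_n$ annihilates affine functions and satisfies $\|\cC_nh\|_n\le CL\|h\|_n$. Hence $\|\cC_nh_k\|_n\le L^Cn^{-1/2}$. By Lemma 4 again, $h_k$ is within $L^Cn^{-1/2}$ of its $L^2(\rho)$ projection $t\mapsto a+bt$, in both $\|\cdot\|_n$ and $\|\cdot\|_\rho$. Here $0\le b\le M$. The mean and standard deviation of $h_k$ over the pooled eigenvalues are therefore within $L^Cn^{-1/2}$ of $a$ and $b$. The standard deviation is at least $b_k\ge\gamma/4$, and (\ref{rate}) follows. \done

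\head{Proof of Theorem 4} (i) The components of ${\bf z}^\tau$ are almost surely distinct. In that case $I_+$ has a positive derivative in $\alpha$ and $I_-$ a negative one, and $I_+/I_-$ runs from $0$ to $\infty$. So $\psi_\alpha$ has a positive derivative and runs from $-1$ to $1$. Dominated convergence gives (i), and Fatou's lemma gives
\begin{equation}\label{slope}
\liminf_{t\to0}\Psi(\alpha_*+t)/t>0.
\end{equation}

(ii) The centre of symmetry lies in the image of ${\bf u}_\alpha$, since any other point belongs to a closed halfspace which misses that image. So the centre is the image of a composition proportional to $(e^{\mu_1},\ldots,e^{\mu_D})$. Put $v_j=\int_0^{y_j-\mu_j}e^{\alpha t}dt$. If $\sum_jc_j=0$, then $\sum_jc_jv_j$ has the same sign as an affine function of ${\bf u}_\alpha({\bf x})$ which vanishes at the centre. If also $c$ has two or three non-zero entries, then $\sum_jc_jv_j\ne0$ almost surely, and halfspace symmetry gives
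\begin{equation}\label{sign}
\E\operatorname{sign}\Big(\sum_jc_jv_j\Big)=0.
\end{equation}
Taking $v_j-v_k$ in (\ref{sign}) shows that $m_{jk}=\mu_j-\mu_k$. Thus ${\bf z}^\tau$ differs from $(y_j-\mu_j)_{j\in\tau}$ by a common constant, and $\psi_\alpha({\bf z}^\tau)=1-2\theta$, where $\theta=(v_{(2)}-v_{(1)})/(v_{(3)}-v_{(1)})$ is formed from the ordered $v_j$, $j\in\tau$. Writing $\{k,l\}=\tau\setminus\{j\}$, we have
\[
\sum_{j\in\tau}\int_0^1\operatorname{sign}\{v_j-wv_k-(1-w)v_l\}\,dw=2\theta-1,
\]
because the largest and smallest $v_j$ contribute $1$ and $-1$, and the middle one contributes $2\theta-1$. By (\ref{sign}), $\E\psi_\alpha({\bf z}^\tau)=0$ for each $\tau$ separately. Since $\psi_\alpha({\bf z}^\tau)$ depends only on ratios of the parts in $\tau$, both assertions follow from (i).

(iii) The partial derivatives of (\ref{psi}) with respect to the two gaps $z_{(3)}-z_{(2)}$ and $z_{(2)}-z_{(1)}$ are at most $2|\alpha|+2/(I_++I_-)$ in absolute value. Also $I_++I_-\ge e^{-|\alpha|}\min\{1,R({\bf z})\}$, where $R({\bf z})=z_{(3)}-z_{(1)}$. Hence, for $|\alpha-\alpha_*|\le1$,
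\[
|\psi_\alpha({\bf z}')-\psi_\alpha({\bf z})|\le C\max_j|z_j'-z_j|\,\{1+1/R({\bf z})\}.
\]
Indeed, we integrate along the segment if $\max_j|z_j'-z_j|\le R({\bf z})/4$, and use $|\psi_\alpha|\le1$ otherwise. Now $R$ is a norm on the plane of contrasts, in which ${\bf z}^\tau$ has a bounded density, so $\E\{1/R({\bf z}^\tau)\}<\infty$. The sample medians are $\sqrt n$-consistent. Replacing them by the $m_{jk}$ therefore changes $\hat\Psi$ by $O_P(n^{-1/2})$, uniformly for $|\alpha-\alpha_*|\le1$. After this replacement $\hat\Psi(\alpha)$ has mean $\Psi(\alpha)$ and variance at most $C/n$. By (\ref{slope}) and Chebyshev's inequality, the probability that
\[
\hat\Psi(\alpha_*-Kn^{-1/2})<0<\hat\Psi(\alpha_*+Kn^{-1/2})
\]
has a lower limit, as $n\to\infty$, which tends to $1$ as $K\to\infty$. Since $\hat\Psi$ is continuous and non-decreasing, (iii) follows. \done

\bigskip\noindent It remains to establish the four lemmas. The first is the Hoffman--Wielandt inequality with a remainder which measures non-commutativity.

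\head{Lemma 1} \textit{For square integrable random symmetric matrices $Z$ and $Y$, with the convention $0/0=0$,}
\[
W_2^2(\rho_Z,\rho_Y)\le\E\|Z-Y\|^2-\frac14\,\E\,\frac{\|[Z,Y]\|^2}{|Z|\,|Y|}.
\]

\head{Proof of Lemma 1} Pairing the ordered eigenvalues gives a coupling of $\rho_Z$ and $\rho_Y$, so the left side is at most the expectation of $p^{-1}\sum_j\{\lambda_j(Z)-\lambda_j(Y)\}^2$. By the Hoffman--Wielandt inequality \cite{hw}, this quantity is at most $\|Z-RYR^\top\|^2$ for every orthogonal $R$. Let $K=[Z,Y]$, which is skew-symmetric, and put $Y_t=e^{tK}Ye^{-tK}$ and $\varphi(t)=\langle Z,Y_t\rangle$. Then
\[
\varphi'(0)=\|K\|^2,\qquad|\varphi''(t)|=\big|p^{-1}\tr([Z,K][K,Y_t])\big|\le4|Z||Y|\|K\|^2.
\]
If $K\ne0$, the choice $t=1/(4|Z||Y|)$ gives $\varphi(t)-\varphi(0)\ge\|K\|^2/(8|Z||Y|)$. The result follows because $\|Z-Y_t\|^2=\|Z-Y\|^2-2\{\varphi(t)-\varphi(0)\}$. \done

\head{Lemma 2} \textit{There is a $c_p>0$ such that, for all symmetric $A,B$ with $\langle A^\circ,B^\circ\rangle=0$ and all diagonal $\Lambda,\Gamma$,}
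\[
\int_{O(p)}\big\|[\,2A-U\Lambda U^\top,\ 2B-U\Gamma U^\top]\big\|^2dU\ge c_p\|A^\circ\|^2\|\Gamma^\circ\|^2.
\]

\head{Proof of Lemma 2} The commutator equals
\begin{equation}\label{three}
4[A,B]-2[A^\circ,U\Gamma^\circ U^\top]+2[B^\circ,U\Lambda^\circ U^\top].
\end{equation}
The first term is constant and the other two have Haar mean zero. For traceless symmetric matrices consider the multilinear form
\[
\beta(A_1,A_2;G_1,G_2)=\int\big\langle[A_1,UG_1U^\top],[A_2,UG_2U^\top]\big\rangle\,dU.
\]
By the invariance of Haar measure, $\beta$ is unchanged by an orthogonal conjugation of the pair $(G_1,G_2)$, and also by one of the pair $(A_1,A_2)$. The traceless symmetric matrices form an absolutely irreducible representation of $O(p)$, so every invariant bilinear form on them is a multiple of $\langle\cdot,\cdot\rangle$. Hence $\beta=c\langle A_1,A_2\rangle\langle G_1,G_2\rangle$. We have $c>0$, since an anisotropic matrix does not commute with all its conjugates. The three terms in (\ref{three}) are therefore orthogonal in $L^2(dU)$, and the second has squared norm $4c\|A^\circ\|^2\|\Gamma^\circ\|^2$. \done

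\bigskip\noindent The last two lemmas are quantitative forms of Theorem 1, in the setting of the proof of Theorem 3. Let $\Pi$ be the orthogonal projection in $L^2(\rho)$ onto the affine functions, and let
\[
\cC\eta(z)=[\,2A-z,\ 2\E\eta(Z)-\eta(z)\,]
\]
be the population version of (\ref{Cn}).

\head{Lemma 3} \textit{For all sufficiently large $L$ and all bounded measurable $\eta$,}
\[
\|\eta-\Pi\eta\|_\rho^2\le L^C\Big(\E\big\{\|\cC\eta(Z)\|^2\,1(Z\in\Omega_L)\big\}+e^{-L/2}\sup\eta^2\Big).
\]

\head{Proof of Lemma 3} Put $b=\langle\E\eta(Z),A^\circ\rangle/\|A^\circ\|^2$ and $\xi(t)=\eta(t)-bt$. Then $\cC\xi=\cC\eta$, the matrix $\E\xi(Z)$ is orthogonal to $A^\circ$, and $|\xi(t)|\le C(1+|t|)\sup|\eta|$. Let $\delta(z)=\|\xi(z)^\circ\|$. Any two eigenvalues of $\xi(z)$ differ by at most $2\sqrt p\,\delta(z)$.

\medskip\noindent\textit{Moving the eigenvectors}. Let $\mathcal N_r$ be the ball of radius $r$ about $I$ in $SO(p)$. There is an integer $\nu$ such that, for all small $r$ and every polynomial $Q$ of degree at most two in the entries of $R\in SO(p)$,
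\begin{equation}\label{remez}
\operatorname*{ave}_{R\in\mathcal N_r}Q(R)^2\ge cr^{2\nu}\operatorname*{ave}_{R\in SO(p)}Q(R)^2.
\end{equation}
To see this, note that these polynomials form a finite-dimensional space of analytic functions on a connected manifold. So, for some $\nu$, each of them is determined by its Taylor polynomial of degree $\nu$ at $I$, in exponential coordinates. If $Q$ has unit norm, this Taylor polynomial has root mean square at least $cr^\nu$ on $\mathcal N_r$, while the remainder is at most $Cr^{\nu+1}$. This proves (\ref{remez}).

For $z=U\Lambda U^\top$ write $z_R=UR\Lambda R^\top U^\top$. Averages of functions of $z_R$ over $SO(p)$ and over $O(p)$ coincide, because the signs of the columns of $R$ are immaterial. Applying (\ref{remez}) to the entries of $\cC\xi(z_R)$, and then Lemma 2, we obtain
\[
\delta(z)^2\le Cr^{-2\nu}\operatorname*{ave}_{R\in\mathcal N_r}\|\cC\xi(z_R)\|^2.
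\]
By (\ref{tail}) we can choose $r=L^{-C}$ so that $\|z_R-z\|\le s$ for all $z\in\Omega_{L-1}$ and $R\in\mathcal N_r$. Then (\ref{local}) gives $z_R\in\Omega_L$ and $e^{-V(z)}\le e^{1-V(z_R)}$. The measure (\ref{weyl}) is invariant under $U\mapsto UR$, so integration yields
\begin{equation}\label{vec}
\E\big\{\delta(Z)^2\,1(Z\in\Omega_{L-1})\big\}\le L^C\,\E\big\{\|\cC\eta(Z)\|^2\,1(Z\in\Omega_L)\big\}.
\end{equation}

\medskip\noindent\textit{Moving the largest eigenvalue}. Let $\Theta$ be the sum of the left side of (\ref{vec}) and $e^{-L/2}\sup\eta^2$. By (\ref{tail}), $\E\delta(Z)^2\le C\Theta$. For $0\le u\le s$, let $z^u$ be obtained from $z$ by adding $u$ to $\lambda_p$. Comparing with $\xi(\lambda_1)$, which is unchanged, gives
\[
|\xi(\lambda_p+u)-\xi(\lambda_p)|\le2\sqrt p\,\{\delta(z^u)+\delta(z)\}.
\]
The map $z\mapsto z^u$ preserves $d\Lambda\,dU$ and does not decrease the product in (\ref{weyl}). On $\Omega_{L-2}$ it changes $V$ by at most $1$. Hence $\E\{\delta(Z^u)^2\,1(Z\in\Omega_{L-2})\}\le e\,\Theta$. Using (\ref{tail}) outside $\Omega_{L-2}$, we get
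\begin{equation}\label{incr}
\E\{\xi(\lambda_p+u)-\xi(\lambda_p)\}^2\le C\Theta,\qquad0\le u\le s,
\end{equation}
where now $\lambda_p=\lambda_p(Z)$. Let $w$ be a fixed smooth probability density supported in $(0,1)$, and put $\xi_s(t)=\int\xi(t+su)w(u)\,du$. Then
\begin{align*}
\xi_s(t)-\xi(t)&=\int\{\xi(t+su)-\xi(t)\}w(u)\,du,\\
\xi_s'(t)&=-\frac1s\int\{\xi(t+su)-\xi(t)\}w'(u)\,du.
\end{align*}
So (\ref{incr}), together with (\ref{poinc}) applied to $\xi_s$, gives $\operatorname{Var}\xi(\lambda_p)\le Cs^{-2}\Theta$. Finally,
\[
\|\eta-\Pi\eta\|_\rho^2\le\|\xi-\E\xi(\lambda_p)\|_\rho^2\le2\operatorname{Var}\xi(\lambda_p)+8p\,\E\delta(Z)^2\le L^C\Theta,
\]
and (\ref{vec}) completes the proof. \done

\head{Lemma 4} \textit{Let $L=8\log n$ and $M=(\log n)^2$. With probability tending to one, every non-decreasing $h:\R\to[-M,M]$ satisfies}
\[
\|h-\Pi h\|_n+\|h-\Pi h\|_\rho\le L^C\big(\|\cC_nh\|_n+n^{-1/2}\big).
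\]

\head{Proof of Lemma 4} Divide $\R$ into $m=\lfloor nL^{-C_1}\rfloor$ intervals of $\rho$-measure $1/m$, where $C_1\ge2$ will be chosen shortly. Let $\mathcal H$ be the $m$-dimensional space of functions which are constant on each interval. For $\eta\in\mathcal H$ we have $\sup\eta^2\le m\|\eta\|_\rho^2$. Consider the independent quadratic forms on $\mathcal H$ given by
\[
Q_i(\eta)=\|\cC\eta(Z_i)\|^2\,1(Z_i\in\Omega_L)+\|\Pi\eta\|_\rho^2,\qquad i=1,\ldots,n.
\]
Since $me^{-L/2}\le n^{-3}$, Lemma 3 and (\ref{tail}) give
\[
\E Q_i(\eta)\ge L^{-C}\|\eta\|_\rho^2,\qquad Q_i(\eta)\le CL^2m\|\eta\|_\rho^2,
\]
with constants which do not depend on $C_1$. We use the matrix Chernoff inequality \cite[Theorem 1.1]{tro}: if independent non-negative definite $m\times m$ matrices have norm at most $H$, and the sum of their expectations has least eigenvalue $\mu$, then their sum has least eigenvalue below $\mu/2$ with probability at most $me^{-\mu/(8H)}$. Taking $C_1$ large enough, we conclude that with probability tending to one
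\begin{equation}\label{chern}
\|\eta\|_\rho^2\le L^C\,\frac1n\sum_{i=1}^nQ_i(\eta)\qquad\text{for all }\eta\in\mathcal H.
\end{equation}
The following also hold with probability tending to one.
\begin{itemize}
\item[(a)] All the $Z_i$ lie in $\Omega_L$, and $\|\bar Z-A\|\le Ln^{-1/2}$.
\item[(b)] Each of the $m$ intervals contains at most $2N/m$ pooled eigenvalues.
\item[(c)] $\|\bar\chi-\E\chi(Z)\|\le Ln^{-1/2}$ for every $\chi\in\mathcal H$ which is the indicator of a half-line.
\end{itemize}
Here (a) follows from (\ref{tail}) and Chebyshev's inequality. For (b) we apply the scalar Chernoff bound to the proportion of the eigenvalues of $Z_i$ lying in a given interval. For (c) we apply Hoeffding's inequality to each matrix entry. In both cases a union bound finishes the argument.

Suppose that (\ref{chern}) and (a)--(c) hold. Given $h$, put $\eta=h-\Pi h$, so that $|\eta(t)|\le2M(1+|t|)$. Let $J=[-CL,CL]$ contain the spectra of all matrices in $\Omega_L$. On $J$, the supremum and the total variation of $\eta$ are at most $L^4$. Each of the $m$ intervals meets $J$, by (\ref{tail}). Choose a point in each intersection, and let $\tilde\eta\in\mathcal H$ agree with $\eta$ at these points. The oscillations of $\eta$ over the intersections sum to at most $L^4$, so (a), (b) and (\ref{tail}) give
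\begin{equation}\label{approx}
\|\eta-\tilde\eta\|_n+\|\eta-\tilde\eta\|_\rho\le L^Cn^{-1/2}.
\end{equation}
The absolute jumps of $\tilde\eta$ also sum to at most $L^4$. By (c), the sample mean of the $\tilde\eta(Z_i)$ is within $L^5n^{-1/2}$ of its expectation. With (a), this gives $\|\cC\tilde\eta(Z_i)-\cC_n\tilde\eta(Z_i)\|\le L^Cn^{-1/2}$ for all $i$. Furthermore,
\[
\|\cC_n\tilde\eta-\cC_nh\|_n=\|\cC_n(\tilde\eta-\eta)\|_n\le CL\|\tilde\eta-\eta\|_n,\qquad
\|\Pi\tilde\eta\|_\rho\le\|\tilde\eta-\eta\|_\rho.
\]
Substituting these bounds and (\ref{approx}) into (\ref{chern}) yields $\|\tilde\eta\|_\rho\le L^C(\|\cC_nh\|_n+n^{-1/2})$. By (b), $\|\tilde\eta\|_n^2\le2\|\tilde\eta\|_\rho^2$, and one more use of (\ref{approx}) proves the lemma. \done

\section{Discussion and Conclusions}

A parametric model is not needed in order to let the data choose the metric. For covariance matrices satisfying the assumptions of Theorem 1, the symmetry condition (\ref{unskewed}) determines the entire spectral transformation. Under Condition (L), not knowing either the transformation or the distribution costs at most a logarithmic factor in the rate. In particular, a plot of $\hat f$ offers a way of judging whether a power-Euclidean metric is adequate for a given dataset. For compositions, Theorem 4 provides a choice of $\alpha$ which is defined without reference to the Dirichlet or Gaussian families.\medskip

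The results have limits. For a population of matrices the existence of a symmetriser is an assumption, although Proposition 1 shows that one exists for every sample without ties. Theorems 2 and 3 concern the stopped iteration, and we do not claim that the limit in Proposition 1 is consistent. The bounds are for fixed $p$, they deteriorate as the mean approaches isotropy, and the exponent $\kappa$ has not been optimised. Finite-sample performance has not been studied numerically. Finally, our arguments do not cover compositions with zeros, or the rank-deficient matrices of statistical shape analysis which form the remaining example in \cite{ptw}.

\end{document}
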